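\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\Cut}{\mathrm{Cut}}

\begin{document}

\title{Target Location on Trees:\\ Tight Bounds for Any Number of Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the target location problem for multi-commodity flow (LoMuF), each commodity has given sources, and one target must be chosen for it so as to maximize the concurrent flow. Liu, Pan and Wang solved the problem exactly on undirected trees, gave a 2-approximation on symmetric directed trees, and asked what happens if more targets are allowed. We answer this question for trees, allowing $p$ targets per commodity and letting each source split its supply among them. There are three findings. First, undirected trees admit a $p$-approximation, and for every fixed $p\ge2$ and $\epsilon>0$ the ratio $p-\epsilon$ is NP-hard, even on paths with $p+1$ sources per commodity. Second, directed trees admit a $(p+1)$-approximation, and for every fixed $p\ge1$ the ratio $p+1-\epsilon$ is NP-hard, even on directed paths. Both path constructions use non-uniform capacities encoded in binary. Third, with one target the ratio 2 remains optimal, unless P=NP, on directed trees where opposite arcs have equal capacities and each commodity has two sources. If all arcs have the same capacity, we prove a lower bound of $3/2$.
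\end{abstract}

\section{Introduction}

An analysis task whose input is spread over many datacenters has to gather that input somewhere. When many tasks run at once, they compete for bandwidth, and the choice of gathering points decides how fast they can proceed. Liu, Pan and Wang \cite{LPW} modeled this as the target location problem for multi-commodity flow, called LoMuF on undirected networks and Di-LoMuF on directed ones. Each task is a commodity with fixed sources, and one target is to be chosen for each commodity.

Their strongest positive results concern trees. On an undirected tree every commodity has a best target that does not depend on the other commodities, so LoMuF is solvable in polynomial time \cite[Theorem 5]{LPW}. On symmetric directed trees, the same targets give a 2-approximation \cite[Theorem 12]{LPW}. Di-LoMuF is NP-hard already on symmetric directed paths \cite[Theorem 11]{LPW}, but that reduction leaves room for an approximation scheme.

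A task need not run at a single site. If it may use several, each piece of its input only has to reach one of them. Accordingly, the second open question in \cite{LPW} asks, among other things, what can be done when a commodity may have more than one target. For a single commodity this is essentially the simultaneous source location problem, which is easy on trees \cite{AGGMM}. One might therefore expect the tree algorithms of \cite{LPW} to extend with little loss.

We show that they do not, and we determine the loss exactly. With $p$ targets per commodity, the best ratio achievable in polynomial time is $p$ on undirected trees and $p+1$ on directed trees, unless P=NP. The ratios 1 and 2 in \cite{LPW} are the first terms of these two sequences.

\subsection{Results and Discussion}

We write $p$-LoMuF and $p$-Di-LoMuF for the problems with at most $p$ targets per commodity, where a source may split its supply among the targets. In the lower bounds, $p$ and $\epsilon>0$ are constants. In the algorithms, $p$ may be part of the input.

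\begin{enumerate}
\item For $p\ge2$, it is NP-hard to approximate $p$-LoMuF within $p-\epsilon$ on paths, even with $p+1$ sources per commodity (Theorem \ref{thm:uhard}).

The path instances use numbers encoded in binary. On trees the same bound holds with polynomially bounded integers. Thus the exact algorithm of \cite{LPW} has no analogue for two targets, and no constant ratio holds for all $p$. This is our main result.

\item $p$-LoMuF has a polynomial-time $p$-approximation on all trees (Theorem \ref{thm:ualg}).

\item On directed trees with arbitrary capacities, $p$-Di-LoMuF has a polynomial-time $(p+1)$-approximation (Theorem \ref{thm:dalg}). The ratio $p+1-\epsilon$ is NP-hard on directed paths, with numbers encoded in binary (Theorem \ref{thm:dhard}).

For $p=1$, this removes the symmetry assumption from the 2-approximation in \cite{LPW}. It also carries their lower bound of 2 for general digraphs \cite[Theorem 10]{LPW} down to paths.

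\item For $p=1$, the ratio $2-\epsilon$ is NP-hard on directed trees in which opposite arcs have equal capacities, even with two sources per commodity and polynomially bounded integers (Theorem \ref{thm:twin}).

Equality of opposite arcs is the only symmetry used in the proof of \cite[Theorem 12]{LPW}, so that proof is optimal on the class it covers. The theorem itself is stated for the smaller class in which all arcs have the same capacity. There we exclude every ratio below $3/2$ (Theorem \ref{thm:uniform}), and a gap remains.

\item An algorithm that may use $q\ge p$ targets, and is compared with the optimum for $p$ targets, can achieve the ratio $\frac{q}{q+1-p}$ on undirected trees and $\frac{q+1}{q+1-p}$ on directed trees. The latter is optimal for all fixed $q\ge p$, unless P=NP (Theorem \ref{thm:extra}).
\end{enumerate}

\subsection{Related Work}

The closest work is \cite{LPW}, which treats $p=1$, and that of Andreev et al.\ \cite{AGGMM}, which treats one commodity and gives an exact algorithm for trees. We know of no earlier bounds for several commodities that share capacity and have several targets each. The multi-commodity source location problem of Ito, Paterson and Sugihara \cite{IPS} is different, since its players compete for vertices rather than for bandwidth.

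Our algorithm divides the capacity among the commodities by means of the standard $k$-median relaxation, in the spirit of the filtering of Lin and Vitter \cite{LV}. It then solves one single-commodity problem per commodity. That step is the problem of \cite{AGGMM}. We solve it by the classical greedy method for piercing subtrees (cf.\ \cite{Gavril}), because we need the dual certificate.

Our tight lower bounds start from a theorem of Guruswami and Lee \cite{GL} on hypergraph coloring. Coloring problems have been used for hardness of load balancing by Chekuri and Khanna \cite{CK} and by Sandeep \cite{Sandeep}, and our reduction for directed paths lays out their kind of encoding along a line. Nested intervals were used to build up congestion by Chuzhoy and Naor \cite{CN} for machine minimization. There, the alternative intervals of a job can be placed anywhere. The alternatives of our commodities are adjacent, and their weights are far apart. We overcome this by combining the nesting with an exponential potential of the kind used in online load balancing \cite{AAFPW}. The bound of $3/2$ adapts a reduction for graph balancing \cite{EKS}.

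\section{Preliminaries and Problem Statement}

\subsection{Preliminaries}

We write $[m]=\{1,\dots,m\}$, and $b(S)=\sum_{e\in S}b(e)$ for a vector $b$ and a set $S$. A network is a tree or a di-tree with vertex set $V$ and non-negative rational capacities $c$. A di-tree arises from a tree by replacing each edge with two opposite arcs, where an arc of capacity 0 counts as absent. A di-path arises from a path in the same way. A \emph{link} is an edge in the undirected case and an arc in the directed case. We write $(u,v)$ for the link used in going from $u$ to its neighbor $v$. For $U\subseteq V$, let $\Cut(U)$ be the set of links $(u,v)$ with $u\in U$ and $v\notin U$. A set is connected if it is connected in the underlying tree.

A commodity is a non-zero supply vector $s\in\mathbb{Q}_{\ge0}^V$, and its sources are the vertices with positive supply. (Supplies are written as non-positive numbers in \cite{LPW}.) A \emph{routing} of $s$ to a set $T\subseteq V$ divides the supply of each source among the vertices of $T$ and sends each part along the unique path. The \emph{load} of a link is the total amount sent through it. The max-flow min-cut theorem gives the following.

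\begin{lemma}\label{le:cut}
Let $b$ be a non-negative vector on the links. There is a routing of $s$ to $T$ with load at most $b(e)$ on every link $e$ if and only if $b(\Cut(U))\ge s(U)$ for every $U\subseteq V\setminus T$.
\end{lemma}

Let $H=(X,F)$ be a $Qm$-uniform hypergraph. A coloring of $X$ with $m$ colors is \emph{balanced} if every color occurs at least $Q-1$ times in every hyperedge.

\begin{lemma}[Guruswami and Lee {\cite[Theorem 1.1]{GL}}]\label{le:GL}
For all fixed integers $m,Q,C\ge2$, it is NP-hard to distinguish between the following cases for a $Qm$-uniform hypergraph $H$.
\begin{description}
\item[Yes:] $H$ has a balanced coloring with $m$ colors.
\item[No:] Every coloring of $H$ with $C$ colors has a monochromatic hyperedge.
\end{description}
\end{lemma}

We assume that every vertex of $H$ lies in a hyperedge. Under a balanced coloring $\chi$, every set $Z$ of colors and every hyperedge $K$ satisfy
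\begin{equation}\label{eq:bal}
|\{x\in K:\chi(x)\in Z\}|\le Qm-(m-|Z|)(Q-1)=|Z|Q+m-|Z|.
\end{equation}

\subsection{Target Location with Several Targets}

An instance consists of a network, commodities $s_1,\dots,s_k$ and an integer $p\ge1$. A solution chooses for each $i$ a set $T_i$ of at most $p$ targets and a routing of $s_i$ to $T_i$. Its \emph{congestion} is the least $\kappa\in[0,\infty]$ such that the total load of every link $e$ is at most $\kappa c(e)$. The congestion is infinite if a link of capacity 0 is used. We denote the minimum congestion by $\kappa_p$.

The maximum concurrent flow value is $1/\kappa_p$, so the two objectives have the same approximation ratios. For $p=1$ we recover LoMuF and Di-LoMuF. Once the targets are fixed, a best routing is found by linear programming. Hence our lower bounds also apply to algorithms that output only the targets.

In the reductions, a link is \emph{wide} if its capacity is the total supply of all commodities. The load of a wide link never exceeds its capacity.

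\section{Hardness and Algorithms of $p$-LoMuF}

\subsection{Hardness Result}

\begin{theorem}\label{thm:uhard}
Fix $p\ge2$ and $\epsilon>0$. It is NP-hard to distinguish $\kappa_p\le1$ from $\kappa_p>p-\epsilon$ on undirected paths, even if every commodity has $p+1$ sources. On undirected trees, this holds even if, in addition, all supplies and capacities are polynomially bounded integers.
\end{theorem}

Here is the idea. A commodity with $p+1$ sources of rapidly increasing supply must load one of the $p$ gaps between consecutive sources. We use the $p-1$ heavier gaps to build a nested structure for each vertex of a hypergraph. The lightest gap leads to a distant edge, which is shared with commodities of other vertices. A solution that keeps choosing heavier gaps overloads an edge at the bottom of a nest. So each nest must contain a place where all commodities choose the lightest gap. The sequence of choices leading to that place serves as the color of the vertex.

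Fix an integer $M>\max\{4p/\epsilon,2\}$, and put
$$\delta=1/M,\qquad m=p^2M,\qquad Q=pM,\qquad r=Qm,$$
$$w_l=\delta^{p-l}\quad(1\le l\le p),\qquad D=\frac{pm}{\delta w_1}.$$
All of these are constants, and $D$ is an integer. We need two lemmas.

\begin{lemma}\label{le:gap}
Let a commodity on an undirected tree have sources $z_0,\dots,z_p$, lying in this order on a path. Let the supply of $z_l$ be $w_l$, where $0<w_0\le\delta w_1$. Call the path from $z_l$ to $z_{l+1}$ \emph{gap} $l$, for $0\le l<p$. In any routing to at most $p$ targets, some gap $l$ is \emph{full}, meaning that the commodity puts load at least $(1-\delta)w_l$ on each of its edges.
\end{lemma}
\begin{proof}
Otherwise choose, in each gap $l$, an edge $e_l$ with load less than $(1-\delta)w_l$. Deleting these $p$ edges leaves components $U_0,\dots,U_p$ with $z_j\in U_j$. Some $U_j$ contains no target. The set $\Cut(U_j)$ consists of those of $e_{j-1},e_j$ that exist. Since $w_{j-1}\le\delta w_j$ for $j\ge1$, the load on this cut is less than $(1-\delta)(1+\delta)w_j<w_j$. This contradicts Lemma \ref{le:cut}.
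\end{proof}

A \emph{history} is a word $\tau=l_1\cdots l_t$ over $[p-1]$ of length $t\le D$. Its weight is $w(\tau)=w_{l_1}+\dots+w_{l_t}$. We define recursively a \emph{score} $\sigma_\tau:[m]\to\mathbb{Q}_{\ge0}$ and, if $t<D$, a \emph{rule} $\pi_\tau:[m]\to\{0,\dots,p-1\}$. The rule will tell a commodity which gap to load, given the color of its hypergraph vertex.

The empty history has score 0 on every color. Given $\sigma_\tau$, list the $m$ colors in non-increasing order of score, breaking ties by index. For the color $a$ in position $j$, let
$$\pi_\tau(a)=\begin{cases}0&\text{if }j\le p,\\ j\bmod p&\text{if }j>p.\end{cases}$$
For $l\in[p-1]$ and $a\in[m]$, let
$$\sigma_{\tau l}(a)=\begin{cases}\sigma_\tau(a)+w_l&\text{if }\pi_\tau(a)=l,\\ \sigma_\tau(a)&\text{otherwise.}\end{cases}$$

\begin{lemma}\label{le:rule}
\begin{enumerate}
\item[(a)] If $|\tau|<D$, then $|\pi_\tau^{-1}(0)|\le m/p+p$.
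\item[(b)] If $|\tau|=D$, then $\sigma_\tau(a)\le(1+2\delta)w(\tau)/p$ for every color $a$.
\end{enumerate}
\end{lemma}
\begin{proof}
The colors with $\pi_\tau(a)=0$ occupy the first $p-1$ positions and the positions divisible by $p$. This gives (a).

For (b), put $\Phi_\tau=\sum_{a}\exp(\sigma_\tau(a))$ for every history $\tau$. Let $|\tau|<D$ and $l\in[p-1]$. A color $a$ with $\pi_\tau(a)=l$ has a position $j>p$. As the list is sorted, $\exp(\sigma_\tau(a))$ is at most the average of the corresponding terms in positions $j-p+1,\dots,j$. These windows are disjoint for distinct colors in $\pi_\tau^{-1}(l)$. Hence
$$\sum_{a:\,\pi_\tau(a)=l}\exp(\sigma_\tau(a))\le\Phi_\tau/p.$$
Since $w_l\le\delta$, we have $\exp(w_l)-1\le(1+\delta)w_l$, and therefore
$$\Phi_{\tau l}\le\Phi_\tau\bigl(1+(1+\delta)w_l/p\bigr)\le\Phi_\tau\exp\bigl((1+\delta)w_l/p\bigr).$$
The empty history has $\Phi=m$. By induction, $\sigma_\tau(a)\le\ln m+(1+\delta)w(\tau)/p$ for all $\tau$ and $a$. If $|\tau|=D$, then $w(\tau)\ge Dw_1=pm/\delta$, so $\ln m\le\delta w(\tau)/p$.
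\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:uhard}]
Let $C$ be the number of histories of length less than $D$. We reduce from Lemma \ref{le:GL} with parameters $m,Q,C$. Let $H=(X,F)$ be the given $r$-uniform hypergraph.

\textbf{Step 1: slots, tests and commodities.}
A \emph{slot} has an owner $x\in X$ and a history, whose length is the \emph{level} of the slot. Different slots may have the same owner and history. At level 0 there is one \emph{root slot} for each $x\in X$.

Suppose that the slots of level $t<D$ have been created. A \emph{test} of level $t$ is a triple $(\tau,K,(\nu_x)_{x\in K})$, where $|\tau|=t$, $K\in F$, and each $\nu_x$ is a slot with owner $x$ and history $\tau$. We create all such tests. For each test and each $x\in K$, we create a new commodity, which belongs to that test and is \emph{placed in} $\nu_x$. This commodity has $p-1$ new slots as its \emph{children}. Its $l$-th child has owner $x$ and history $\tau l$.

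If there are $n_t$ slots of level $t$, then there are at most $|F|n_t^r$ tests of level $t$, and $n_{t+1}\le r(p-1)|F|n_t^r$. Since $r$ and $D$ are constants, everything has polynomial size. Number the tests of all levels as $1,\dots,N$.

\textbf{Step 2: the network.}
To concatenate paths means to join them from left to right by new wide edges. We define a path $P(\nu)$ for every slot $\nu$, starting from level $D$.

If $\nu$ has level $D$ and history $\tau$, then $P(\nu)$ is a single \emph{slot edge} of capacity $(1+3\delta)w(\tau)/p$.

Otherwise, consider a commodity placed in $\nu$, with children $\mu_1,\dots,\mu_{p-1}$. Take new vertices $z_1,\dots,z_p$, give the commodity supply $w_l$ at $z_l$, and form the concatenation
$$z_1,\ P(\mu_1),\ z_2,\ P(\mu_2),\ \dots,\ z_{p-1},\ P(\mu_{p-1}),\ z_p.$$
Then $P(\nu)$ is the concatenation of one new vertex and of these paths, over all commodities placed in $\nu$.

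Finally, concatenate a path $u_1,\dots,u_{N+1}$ and the paths of all root slots, with the former on the left. Put $\gamma=\delta/(2p)$ and $\beta_j=\gamma^{N+1-j}w_1/r$. The edge $u_ju_{j+1}$ is the \emph{test edge} of test $j$, and it has capacity $(1+3\delta)r\beta_j/p$. Each of the $r$ commodities of test $j$ gets its last source $z_0=u_j$, with supply $\beta_j$. All numbers have polynomial bit length.

Every commodity now has the form required by Lemma \ref{le:gap}. Its gap 0 contains the edge of its test, and its gap $l\ge1$ contains the path of its $l$-th child. Summing geometric series gives two facts.
\begin{description}
\item[Fact 1:] The supplies at the sources $z_0$ of all commodities total at most $\delta w_1/p$.
\item[Fact 2:] Consider the commodities outside test $j$ whose gap 0 contains the edge of test $j$. Their supplies at $z_0$ total at most $\delta r\beta_j/p$.
\end{description}
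Indeed, the two totals are $r\sum_{j}\beta_j\le2\gamma w_1$ and $r\sum_{j'<j}\beta_{j'}\le2\gamma r\beta_j$.

\textbf{Step 3: in the Yes case, $\kappa_p\le1$.}
Let $\chi$ be a balanced coloring. For a commodity placed in a slot with owner $x$ and history $\tau$, let $l=\pi_\tau(\chi(x))$. Choose as its targets all its sources except $z_l$, and send the supply of $z_l$ to $z_{l+1}$. The commodity then loads gap $l$ and nothing else.

Consider test $j$, with history $\tau$ and hyperedge $K$. Its edge lies in no gap of positive index. By \eqref{eq:bal} and Lemma \ref{le:rule}(a), the number of $x\in K$ with $\pi_\tau(\chi(x))=0$ is at most
$$(m/p+p)Q+m=r/p+pQ+m=(1+2\delta)r/p.$$
So the commodities of the test put load at most $(1+2\delta)r\beta_j/p$ on its edge. By Fact 2, the total load is within capacity.

Now consider the edge of a slot of level $D$, with owner $x$ and history $\tau=l_1\cdots l_D$. Exactly $D$ commodities contain this edge in a gap of positive index, namely those from which the slot descends. The $t$-th of them is placed in a slot with owner $x$ and history $l_1\cdots l_{t-1}$, and it contains the edge in its gap $l_t$. It contributes $w_{l_t}$ if $\pi_{l_1\cdots l_{t-1}}(\chi(x))=l_t$, and nothing through this gap otherwise. These contributions sum to $\sigma_\tau(\chi(x))$, which is at most $(1+2\delta)w(\tau)/p$ by Lemma \ref{le:rule}(b). By Fact 1, the gaps of index 0 add at most $\delta w_1/p\le\delta w(\tau)/p$. The load is again within capacity, and all remaining edges are wide.

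\textbf{Step 4: in the No case, $\kappa_p\ge p(1-\delta)/(1+3\delta)$.}
Fix any solution. For each $x\in X$, walk through the slots as follows. Start at the root slot of $x$. As long as some commodity placed in the current slot has a full gap $l\ge1$, move to the $l$-th child of such a commodity.

\textbf{Case 1:} some walk reaches a slot of level $D$, with history $\tau=l_1\cdots l_D$. The edge of this slot lies in the full gap $l_t$ of the $t$-th commodity on the walk, for every $t$. Its load is thus at least $(1-\delta)w(\tau)$, which gives the claimed congestion.

\textbf{Case 2:} for every $x$, the walk stops at a slot $\nu_x$ of level less than $D$. By Lemma \ref{le:gap}, gap 0 is full for \emph{every} commodity placed in $\nu_x$. Color $x$ by the history of $\nu_x$. This uses at most $C$ colors, so some hyperedge $K$ is monochromatic, say with color $\tau$. Then $(\tau,K,(\nu_x)_{x\in K})$ is one of our tests, say test $j$. Its $r$ commodities are placed in the slots $\nu_x$, so gap 0 is full for all of them. The load of the test edge is at least $(1-\delta)r\beta_j$, which again gives the claimed congestion.

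Since $p(1-\delta)/(1+3\delta)\ge p(1-4\delta)>p-\epsilon$, the statement for paths follows.

\textbf{Step 5: small numbers.}
Replace the path $u_1,\dots,u_{N+1}$ by a star with center $u_{N+1}$, and let $u_ju_{N+1}$ be the edge of test $j$. Use $\beta_j=\delta w_1/(prN)$ for every $j$, both in the supplies and in the capacities. Lemma \ref{le:gap} still applies, Fact 1 holds with equality, and the total in Fact 2 is zero. Hence Steps 3 and 4 are unchanged. All numbers now have a common denominator of size $O(N)$, and scaling makes them polynomially bounded integers.
\end{proof}

\subsection{Approximation Algorithm on Trees}\label{sec:alg}

We describe the algorithm in terms of links, so that it can be reused on di-trees. Consider the following linear program, where $i$ ranges over commodities, $u,v$ over vertices and $e$ over links.
\begin{equation}\label{eq:LP}
\begin{array}{ll}
\text{minimize}&\kappa\ge0\\[2pt]
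\text{subject to}&\sum_v x_i(v)\le p,\qquad \sum_v y_i(u,v)=1,\qquad 0\le y_i(u,v)\le x_i(v),\\[4pt]
&\ell_i(e)=\sum_{u,v:\ e\text{ is on the path from }u\text{ to }v}s_i(u)\,y_i(u,v),\\[4pt]
&\sum_i\ell_i(e)\le\kappa\,c(e).
\end{array}
\end{equation}
Any solution of finite congestion gives a feasible point. Let $x_i$ be the indicator of $T_i$, and let $y_i(u,v)$ be the fraction of the supply of $u$ sent to $v$; a vertex without supply is assigned to any target. So the optimum of \eqref{eq:LP} is at most $\kappa_p$. If \eqref{eq:LP} is infeasible, then $\kappa_p=\infty$ and any output is optimal. We ignore this case below.

Root the tree arbitrarily. Algorithm \ref{alg} has a parameter $\alpha$, the ratio it aims for.

\begin{algorithm}[H]
\textbf{Input:} a tree or di-tree, commodities $s_1,\dots,s_k$, an integer $p$, a rational $\alpha\ge1$\\
\textbf{Output:} target sets $T_1,\dots,T_k$
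\begin{algorithmic}[1]
\State Compute an optimum solution of \eqref{eq:LP}
\For{each $1\le i\le k$}
\State Let $b=\alpha\ell_i$ and $T_i=\emptyset$
\For{each vertex $v$, children before parents}
\State Let $g(v)=s_i(v)$
\For{each child $u$ of $v$}
\State Add to $g(v)$ the value $-b(v,u)$ if $u\in T_i$, and $\max\{g(u),-b(v,u)\}$ otherwise
\EndFor
\If{$g(v)>b(v,\mathrm{parent}(v))$, where the right side is 0 at the root}
\State Add $v$ to $T_i$
\EndIf
\EndFor
\EndFor
\end{algorithmic}
\caption{Rounding on trees and di-trees.}\label{alg}
\end{algorithm}

Call $U\subseteq V$ \emph{deficient} for commodity $i$ if $\alpha\ell_i(\Cut(U))<s_i(U)$.

\begin{lemma}\label{le:greedy}
For each $i$, there is a routing of $s_i$ to $T_i$ with load at most $\alpha\ell_i$, and there are $|T_i|$ pairwise disjoint deficient sets. In particular, the output admits congestion at most $\alpha\kappa_p$.
\end{lemma}
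\begin{proof}
The \emph{top} of a connected set is its vertex closest to the root. When $v$ is processed, consider the connected sets $U$ with top $v$ that avoid the current $T_i$. By induction, $g(v)$ is the maximum over these sets of $s_i(U)$ minus the $b$-value of the links from $U$ to children outside $U$. Thus $v$ is added exactly when one of these sets is deficient. In that case, fix one and call it $U_v$.

It follows that the final $T_i$ meets every connected deficient set. Both $s_i(U)$ and $b(\Cut(U))$ are sums over the components of $U$, so every deficient set has a deficient component. Hence $T_i$ meets every deficient set, and Lemma \ref{le:cut} gives the routing.

Suppose that $U_u$ and $U_v$ share a vertex $z$, where $u$ was added before $v$. Both $u$ and $v$ lie on the path from $z$ to the root, so $u$ lies on the path from $z$ to $v$. As $U_v$ is connected, $u\in U_v$. This contradicts the choice of $U_v$.
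\end{proof}

It remains to bound the number of disjoint deficient sets. The second part of the next lemma is where undirected trees gain over directed ones.

\begin{lemma}\label{le:pack}
Fix a feasible point of \eqref{eq:LP} and a commodity, and omit its index. Let $q\ge p$, and let $U_0,\dots,U_q$ be pairwise disjoint sets of positive supply, where $U_0$ has the largest supply.
\begin{enumerate}
\item[(a)] On a di-tree, $\sum_{j=0}^q\ell(\Cut(U_j))/s(U_j)\ge q+1-p$.
\item[(b)] On an undirected tree, $\sum_{j=1}^q\ell(\Cut(U_j))/s(U_j)\ge q+1-p$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each $u\in U_j$ sends at most a fraction $x(U_j)$ of its supply to vertices of $U_j$. So at least $s(U_j)(1-x(U_j))$ units go from $U_j$ to its complement, and they cross $\Cut(U_j)$. Summing and using $\sum_jx(U_j)\le p$ gives (a).

For (b), let $\xi=\sum_{j=1}^qx(U_j)$, and for $j\ge1$ let $f_j\ge0$ be the amount sent from $U_0$ to $U_j$. Each $u\in U_0$ sends at most a fraction $p-\xi$ of its supply outside $U_1\cup\dots\cup U_q$. Hence $\sum_{j\ge1}f_j\ge s(U_0)(1-p+\xi)$. In an undirected tree, traffic entering $U_j$ also loads $\Cut(U_j)$, so
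$$\ell(\Cut(U_j))\ge s(U_j)(1-x(U_j))+f_j.$$
Using $s(U_j)\le s(U_0)$, we obtain
$$\sum_{j=1}^q\frac{\ell(\Cut(U_j))}{s(U_j)}\ge q-\xi+\frac{\sum_{j\ge1}f_j}{s(U_0)}\ge q+1-p.\qedhere$$
\end{proof}

\begin{theorem}\label{thm:ualg}
With $\alpha=p$, Algorithm \ref{alg} is a polynomial-time $p$-approximation for $p$-LoMuF on trees.
\end{theorem}
\begin{proof}
By Lemma \ref{le:greedy}, it suffices to show that $|T_i|\le p$. Otherwise there are $p+1$ disjoint deficient sets, each of which has positive supply. Apply Lemma \ref{le:pack}(b) with $q=p$. Each of the $p$ terms on the left is less than $1/p$, while the right side is 1. This is a contradiction.
\end{proof}

\section{Hardness and Algorithms of $p$-Di-LoMuF}

On di-trees the threshold rises by exactly one. The lower bound is simpler than before, because traffic in one direction can be left unconstrained.

\begin{theorem}\label{thm:dhard}
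Fix $p\ge1$ and $\epsilon>0$. It is NP-hard to distinguish $\kappa_p\le1$ from $\kappa_p>p+1-\epsilon$ on di-paths, with numbers encoded in binary.
\end{theorem}
\begin{proof}
Apply Lemma \ref{le:GL} with $m=C=p+1$ and colors $0,\dots,p$. Choose $Q$ so that $Q(p+1)/(Q+p+1)>p+1-\epsilon$. Let $r=Q(p+1)$, $B=r+1$ and $F=\{K_1,\dots,K_N\}$.

For each color $a$, create a \emph{segment} $U_a$ with vertices $v_{a,1},\dots,v_{a,N+1}$. For $j\in[N]$, the \emph{test arc} $(v_{a,j},v_{a,j+1})$ has capacity $(Q+p+1)B^j$, and the opposite arc is wide. For $0\le a\le p-2$, add a wide arc $(v_{a,N+1},v_{a+1,1})$, whose opposite arc is absent. Join $v_{p-1,N+1}$ and $v_{p,N+1}$ by wide arcs in both directions. The result is a di-path in which $U_a$ can be left only from $v_{a,N+1}$.

There is one commodity for each $x\in X$. It has supply $B^j$ at $v_{a,j}$ for every color $a$ and every $j$ with $x\in K_j$.

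\textbf{Part 1: in the Yes case, $\kappa_p\le1$.}
Let $\chi$ be balanced and let $a=\chi(x)$. Give commodity $x$ the $p$ targets $v_{a',1}$ with $a'\ne a$. Its supply in a segment $U_{a'}$ with $a'\neq a$ reaches $v_{a',1}$ over wide arcs. Its supply in $U_a$ goes to $v_{a,N+1}$. From there it goes over wide arcs to $v_{a+1,1}$ if $a<p$, and to $v_{p-1,1}$ if $a=p$.

So only commodities of color $a$ use the test arcs of $U_a$. By \eqref{eq:bal}, at most $Q+p$ vertices of $K_j$ have color $a$. The load of $(v_{a,j},v_{a,j+1})$ is therefore at most
$$(Q+p)B^j+r\sum_{j'<j}B^{j'}\le(Q+p+1)B^j.$$

\textbf{Part 2: in the No case, $\kappa_p>p+1-\epsilon$.}
Fix a solution of finite congestion. Each commodity $x$ has no target in some segment $U_a$, and we color $x$ by such an $a$. Some $K_j$ is monochromatic, say with color $a$. Each of its $r$ commodities sends $B^j$ units from $v_{a,j}$ out of $U_a$, and hence through $(v_{a,j},v_{a,j+1})$. The congestion is at least $r/(Q+p+1)$.
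\end{proof}

\begin{theorem}\label{thm:dalg}
With $\alpha=p+1$, Algorithm \ref{alg} is a polynomial-time $(p+1)$-approximation for $p$-Di-LoMuF on di-trees.
\end{theorem}
\begin{proof}
If $|T_i|>p$, Lemma \ref{le:greedy} gives $p+1$ disjoint deficient sets. In Lemma \ref{le:pack}(a) with $q=p$, each of the $p+1$ terms is then less than $1/(p+1)$, a contradiction. So the output is feasible, and Lemma \ref{le:greedy} bounds its congestion.
\end{proof}

The instances of Theorem \ref{thm:dhard} are very asymmetric, and they have many sources and large numbers. For one target, none of this is needed. Call a di-tree \emph{twin-symmetric} if opposite arcs have equal capacities. We then speak of the capacity of an edge. A \emph{pair} of weight $w$ between $u$ and $v$ is a commodity with supply $w$ at each of $u$ and $v$, and no other source. On each edge of the path between $u$ and $v$, a pair puts load $w$ on the arc that points toward its target.

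\begin{theorem}\label{thm:twin}
Fix $\epsilon>0$. It is NP-hard to distinguish $\kappa_1\le1$ from $\kappa_1>2-\epsilon$ on twin-symmetric di-trees, even if all commodities are pairs and all numbers are polynomially bounded integers.
\end{theorem}
\begin{proof}
Choose an integer $M>\max\{1/\epsilon,2\}$, and put $\delta=1/M$ and $\rho=1-\delta$. Apply Lemma \ref{le:GL} with $m=C=2$ and $Q=2M$. Let $L$ be the least integer with $\rho^L|F|\le\delta$. Then $L\ge2$ and $L=O(1+\log|F|)$.

The tree has a root $o$. For each $K\in F$ and $a\in\{1,2\}$, attach a leaf $t_{K,a}$ to $o$ by an edge of capacity $(Q+1)\rho^L$. For each $x\in X$ and $a\in\{1,2\}$, hang a path from $o$, called \emph{leg} $(x,a)$. It has one edge of capacity 1 for each hyperedge containing $x$. The \emph{main pair} of $x$ has weight 1 and joins the lower ends of the two legs of $x$.

For each triple $(x,a,K)$ with $x\in K$ we build a \emph{chain}, which passes the choice of the main pair on to ever lighter commodities. Let $uv_0$ be the edge of leg $(x,a)$ associated with $K$, where $u$ is its upper end. Attach new leaves $v_1,\dots,v_{L-1}$ to $u$, giving $uv_j$ capacity $\rho^j$. Put $v_L=t_{K,a}$. For $j\in[L]$, let \emph{pair} $j$ of the chain have weight $\rho^j$ and join $v_{j-1}$ and $v_j$. We regard the main pair of $x$ as pair 0. Multiplying all numbers by $M^L$ makes them polynomially bounded integers.

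\textbf{Part 1: in the Yes case, $\kappa_1\le1$.}
Let $\chi$ be balanced and let $a=\chi(x)$. Put the target of the main pair of $x$ at the lower end of leg $(x,3-a)$. In the chains of leg $(x,a)$, put the target of pair $j\ge1$ at $v_{j-1}$. In the chains of leg $(x,3-a)$, put it at $v_j$.

For $0\le j<L$, pairs $j$ and $j+1$ of a chain cross its edge $uv_j$ in opposite directions, and each has weight at most $\rho^j$. If $j\ge1$, nothing else crosses this edge. The leg edge $uv_0$ is also crossed by the last pairs of the chains lower down on the leg. Their total weight is at most $|F|\rho^L\le\delta$, and they travel in the same direction as pair 1. So the two arcs of this edge have loads $1$ and at most $\rho+\delta=1$.

Finally, the arc $(t_{K,a},o)$ carries $\rho^L$ for each $x\in K$ of color $a$. The opposite arc carries $\rho^L$ for each $x\in K$ of the other color. By \eqref{eq:bal}, both loads are at most $(Q+1)\rho^L$.

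\textbf{Part 2: in the No case, $\kappa_1\ge2-\delta$.}
Suppose that some solution has congestion less than $2-\delta=1+\rho$. For each $x$, there is an $a$ such that the target of the main pair of $x$ does not lie below the first edge of leg $(x,a)$. Color $x$ by such an $a$, and consider any chain $(x,a,K)$.

We claim that, for $0\le j\le L$, pair $j$ sends $\rho^j$ from $v_j$ to the parent of $v_j$. For $j=0$ this follows from the choice of $a$. Suppose that it holds for some $j<L$. Pair $j+1$ has a source at $v_j$. If its target were outside the subtree rooted at $v_j$, the arc $(v_j,u)$ would have load at least $(1+\rho)\rho^j$, which is too much. So its target lies in that subtree. In particular it is not the leaf $v_{j+1}$, and the claim holds for $j+1$.

Some hyperedge $K$ is monochromatic, say with color $a$. By the claim, $(t_{K,a},o)$ has load at least $2Q\rho^L$. The congestion is then at least $2Q/(Q+1)>2-\delta$, a contradiction.
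\end{proof}

The chains need decreasing capacities. If all arcs must have the same capacity, as in the symmetric di-trees of \cite{LPW}, we obtain a weaker bound. It still rules out an approximation scheme unless P=NP.

\begin{theorem}\label{thm:uniform}
It is NP-hard to distinguish $\kappa_1\le1$ from $\kappa_1\ge3/2$ on directed stars in which all arcs are present and have the same capacity, even if all commodities are pairs.
\end{theorem}
\begin{proof}
Satisfiability is NP-complete for formulas in which every clause has exactly three literals and every literal occurs exactly twice \cite{BKS}. Given such a formula, create a leaf for each literal and each clause, and give all arcs capacity 2. Join the two literals of each variable by a pair of weight 2. Join each clause to each of its literals by a pair of weight 1.

Given a satisfying assignment, put the target of each variable pair at the true literal. In each clause, select one true literal and put the target of its pair at the clause. The pairs of the other true literals of the clause get the center as target, and the pair of a false literal gets that literal. Then every arc has load at most 2.

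Conversely, loads are integers, so congestion below $3/2$ means that all loads are at most 2. Set a variable to true exactly when the target of its pair is its positive literal. The variable pairs then saturate the outgoing arc of every false literal. So a pair joining a clause to a false literal has its target at that literal, and it loads the outgoing arc of the clause. No clause can have three such pairs, and the formula is satisfied.
\end{proof}

\section{Other Variants}

\textbf{Extra targets.} Suppose that an algorithm may use $q\ge p$ targets per commodity but is compared with $\kappa_p$. The next theorem shows, for example, that $2p-1$ targets bring the ratio down to at most 2 for every $p$.

\begin{theorem}\label{thm:extra}
Let $q\ge p\ge1$. In polynomial time one can find a solution with at most $q$ targets per commodity and congestion at most $\frac{q}{q+1-p}\kappa_p$ on undirected trees, and at most $\frac{q+1}{q+1-p}\kappa_p$ on di-trees. For fixed $p,q$ and $\epsilon>0$, it is NP-hard to distinguish $\kappa_p\le1$ from $\kappa_q>\frac{q+1}{q+1-p}-\epsilon$ on di-trees, with numbers encoded in binary.
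\end{theorem}
\begin{proof}
Run Algorithm \ref{alg} with $\alpha$ equal to the stated ratio. If some $|T_i|>q$, there are $q+1$ disjoint deficient sets. Every term in Lemma \ref{le:pack} is then less than $1/\alpha$, so the relevant sum is less than $q+1-p$. This is a contradiction, and Lemma \ref{le:greedy} gives the upper bounds.

For the lower bound, take the segments and commodities from the proof of Theorem \ref{thm:dhard}, with $m=C=q+1$, $r=Q(q+1)$ and $B=r+1$. Give the $j$-th test arc of each segment capacity $((q+1-p)(Q+q)+1)B^j$. Instead of joining the segments in a row, join every $v_{a,N+1}$ to a new center by wide arcs in both directions.

In the Yes case, give a commodity of color $a$ the targets $v_{a+1,1},\dots,v_{a+p,1}$, with indices modulo $q+1$. Segments with a target use only wide arcs. Each other segment sends its supply to the center, and then over wide arcs to $v_{a+1,1}$. Each segment is left without a target by exactly $q+1-p$ colors, and each color occurs at most $Q+q$ times in a hyperedge. The computation in Theorem \ref{thm:dhard} now gives $\kappa_p\le1$.

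In the No case, $q$ targets miss one of the $q+1$ segments. As before, the $j$-th test arc of some segment has load at least $rB^j$, for some $j$. Hence
$$\kappa_q\ge\frac{Q(q+1)}{(q+1-p)(Q+q)+1},$$
which tends to $\frac{q+1}{q+1-p}$ as $Q$ grows.
\end{proof}

\textbf{Unsplittable flow.} In the Yes case of each reduction, every source sends its whole supply to one target. All our lower bounds therefore hold for unsplittable flows as well. The upper bounds for two or more targets rely on splitting, through Lemma \ref{le:cut}.

\section{Conclusion}

Unless P=NP, the approximation threshold of target location with $p$ targets per commodity and splittable flow is $p$ on undirected trees and $p+1$ on di-trees. Both thresholds are reached on paths. The solvability of LoMuF on trees is thus special to a single target. Some questions remain.

\begin{enumerate}
\item For one target on di-trees whose arcs all have the same capacity, the threshold lies between $3/2$ and $2$. What is its value?
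\item For $p\ge2$, does the lower bound $p+1$ on di-trees survive when all numbers are polynomially bounded?
\item Is the ratio $\frac{q}{q+1-p}$ on undirected trees optimal when $q>p\ge2$?
\end{enumerate}

\end{document}
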